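# How many documents does geometric topic inference need as the Dirichlet parameter vanishes?

Claude

*Autonomous unpublished manuscript*

## Abstract

For topic simplices of general shape, the Geometric Dirichlet Means (GDM) algorithm was stated to be consistent when the number of documents is fixed and the Dirichlet parameter $\alpha$ tends to zero. We determine the best possible result in this limit, for $K$ linearly independent topics and document length $N\to\infty$. No estimator is consistent for all topic matrices. Under any prior density on the topics, the optimal probability of recovery equals the probability of an explicit event in a random assignment problem, and a facet intersection algorithm attains it. Letting $K$ grow after $\alpha\to0$, we obtain sharp thresholds. GDM needs about $K\log K$ noiseless documents, while the optimal number is $K+e\log K+O(\log\log K)$. If $\frac\alpha2\log N\to\tau$, the optimal number is asymptotic to $K\max\{1,\log K/(1+K\tau)\}$. When $\tau=0$, GDM is exactly optimal.

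## 1 Introduction

Guarantees for geometric topic inference are of two kinds. The first lets the number of documents $M$ grow at a fixed Dirichlet parameter $\alpha$, as in Nguyen (2015) and Yurochkin et al. (2019). The second fixes $M$ and lets $\alpha\to0$, so that documents approach the vertices of the topic simplex. Theorem 1(b) of Yurochkin and Nguyen (2016) asserts that their GDM algorithm is consistent in the second regime. It is their only guarantee for simplices that are not equilateral.

In this paper we ask how far that guarantee can be improved. It first needs a correction. GDM finds a topic only if the topic dominates some document, so it faces a coupon collector's problem and needs about $K\log K$ documents. One might expect the same of every method, since in the limit each document shows a single topic. But two documents near the same vertex reveal the direction of an edge, and two edges can locate a vertex that no document approaches. We determine exactly how much can be recovered from such information.

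The closest sample size bounds come from the matrix factorization literature. For $K\times K$ dictionaries with very sparse Bernoulli coefficients, coupon collecting forces order $K\log K$ samples (Spielman et al., 2012), and this order is attained (Luh and Vu, 2015). Bhattacharyya and Kannan (2020) learn latent polytopes, under separation and proximity assumptions, from a number of samples that is linear in $K$ up to logarithmic factors. These results concern other models and give orders of magnitude. To our knowledge, neither the optimal recovery probability nor a threshold below $K\log K$ was known in the regime studied here.

Our contributions, all in the limit $\alpha\to0$ with document length tending to infinity, are these:

1. We find the optimal recovery probability for every $K$ and $M$, through an algorithm and a matching bound for all estimators.
2. For noiseless documents, we show that $e\log K+O(\log\log K)$ documents beyond the first $K$ are necessary and sufficient.
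3. We find the threshold to first order for every growth rate of the document length. Improving on GDM requires documents that are exponentially long in $1/\alpha$.

Several tools are borrowed. The relation between minors and optimal matchings is the tropical Stiefel map of Fink and Rincón (2015). The urn model for random assignment is due to Buck et al. (2002). Wästlund (2005, 2010) developed it further, including capacities and the device of an extra column. Mordant (2026) uses exponential gaps between dual potentials in the square assignment problem. We prove the versions that we need.

Section 2 sets up the model and analyzes GDM. Section 3 gives the optimal recovery probability, Section 4 derives the thresholds, and Section 5 discusses limitations. Proofs are in the Supplement.

## 2 Background on topic models

Let $V\ge K\ge2$. Let $\mathcal B$ be the set of $K\times V$ matrices of rank $K$ with positive entries and unit row sums. The rows $\beta_1,\dots,\beta_K$ of $B\in\mathcal B$ are the topics. Independently for $m=1,\dots,M$, draw
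$$\theta_m\sim\mathrm{Dir}_K(\alpha),\qquad p_m=\theta_mB,\qquad N\bar w_m\sim\mathrm{Multinomial}(N,p_m).$$
We observe the matrix $\overline W$ with rows $\bar w_m$, and write $\Theta$ for the matrix with rows $\theta_m$. The value $N=\infty$ means $\bar w_m=p_m$, which is the setting of the original consistency theorem. Error is measured by the minimum-matching distance $d(\hat B,B)$, the Hausdorff distance between the two sets of rows.

We fix $K,V,M$ and take limits along a sequence on which
$$\alpha\to0,\qquad N\to\infty,\qquad \tfrac\alpha2\log N\to\tau\in[0,\infty].\tag{1}$$
Noiseless documents have $\tau=\infty$. Logarithms are natural.

GDM computes an optimal $K$-means clustering of the documents. It moves each centroid away from the overall mean until it is as far from that mean as the farthest document of its cluster. It then truncates negative entries and renormalizes. Let $\pi_0(K,M)$ be the probability that $M$ uniform draws from $[K]=\{1,\dots,K\}$ include every value.

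**Proposition 1.** Let $M\ge K$ and $B\in\mathcal B$. Under (1), for all sufficiently small $\epsilon>0$, the GDM estimate satisfies $\mathbb P(d(\hat B,B)\le\epsilon)\to\pi_0(K,M)$.

Since $\pi_0<1$, Theorem 1(b) of Yurochkin and Nguyen holds only conditionally on every topic dominating a document.

**Exponential costs.** Write $\theta_{mi}=G_{mi}/\sum_lG_{ml}$ with independent $\mathrm{Gamma}(\alpha)$ variables $G_{mi}$. The density of $-\alpha\log G_{mi}$ is $e^{-x}\exp(-e^{-x/\alpha})/\Gamma(1+\alpha)$. By Scheffé's lemma, this law converges to $\mathrm{Exp}(1)$ in total variation. At a cost of $o(1)$ in every probability, we therefore take
$$G_{mi}=e^{-E_{mi}/\alpha},\qquad E_{mi}\ \text{i.i.d. } \mathrm{Exp}(1).$$
Put $r_m=\min_iE_{mi}$ and $C_{mi}=E_{mi}-r_m$. Almost surely $\theta_{mi}=(1+o(1))e^{-C_{mi}/\alpha}$. The topic with $C_{mi}=0$ is said to *dominate* document $m$.

## 3 Optimal inference of topics

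### 3.1 An assignment problem

Each facet of the topic simplex has its own assignment problem.

**Problem 1** (the $j$-problem). Let $\tau>0$ and $j\in[K]$. Each document $m$ is either assigned to a topic $i$ at cost $C_{mi}$ or discarded at cost $\tau$. Topic $j$ may receive any number of documents, and every other topic at most one. Minimize the total cost.

Almost surely, all optimal solutions use the same set of topics. Indeed, they contain the same pairs of positive cost, and each of them uses every topic that dominates a document.

Call facet $j$ *visible* if the optimal solutions of the $j$-problem use every topic other than $j$. For $\tau>0$ define
$$\pi_\tau(K,M)=\mathbb P(\text{all $K$ facets are visible}).$$

### 3.2 Facet intersection algorithm

As $\alpha\to0$, the span of any $K-1$ of the vectors $p_m$ approaches one of the subspaces $H_j=\operatorname{span}(\beta_i:i\ne j)$. The algorithm collects these subspaces and intersects them. It does not need to know $\alpha$ or $\tau$.

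> **Algorithm 1** Facet intersection
>
> **Input:** $\overline W$, $K$, $N$. **Output:** $\hat\beta_1,\dots,\hat\beta_K$.
>
> 1. Set $\kappa=N^{-1/2}\log N$, or $\kappa=0$ if $N=\infty$.
> 2. For each set $I$ of $K-1$ documents with $\sigma_{\min}(\overline W_I)>\kappa$, store the orthogonal projector onto the row space of $\overline W_I$.
> 3. Pick any stored projector $Q_1$. Pick $Q_2,\dots,Q_K$ in turn, each as far as possible in norm from the set already picked.
> 4. Let $\hat\beta_k$ minimize $\sum_{l\ne k}\|x-Q_lx\|^2$ subject to $\sum_vx_v=1$.

Ties are broken arbitrarily, and the output is arbitrary if nothing is stored.

### 3.3 Optimality of facet intersection

**Theorem 1.** Assume (1).

(a) For every $B\in\mathcal B$ and $\epsilon>0$, Algorithm 1 satisfies
$$\liminf_{\alpha\to0}\mathbb P(d(\hat B,B)\le\epsilon)\ge\pi_\tau(K,M).$$

(b) Let $B$ be drawn from any probability density on $\mathcal B$. Every estimator, even a randomized one that knows $\alpha$ and the prior, satisfies
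$$\lim_{\epsilon\downarrow0}\ \limsup_{\alpha\to0}\mathbb P(d(\hat B,B)\le\epsilon)\le\pi_\tau(K,M).$$

The idea of part (b) is as follows. If the $j$-problem leaves topic $k$ unused, then $\beta_k$ can slide along the line through $\beta_j$. Exponentially small corrections to the other topics make this motion undetectable.

An estimator can always ignore documents or words. Theorem 1 therefore shows that $\pi_\tau(K,M)$ is nondecreasing in both $M$ and $\tau$. Together with Proposition 1, it also shows that GDM is exactly optimal when $\log N=o(1/\alpha)$.

## 4 Performance evaluation

We now evaluate $\pi_\tau$. We need two lemmas on assignment problems with general topic capacities and no discards. In such problems the costs $C$ and $E$ have the same optimum, which is almost surely unique. The *load* of a topic is the number of documents assigned to it. A topic is *open* if its load is below its capacity.

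**Lemma 1** (urn). Let the costs be independent exponentials, with rate $w_i$ in column $i$. Start with no documents and make a sequence of moves, each chosen from the past loads. A move either adds a document, or sets the capacity of a topic with load $L\ge2$ to $L-1$. In the second case that topic ceases to be open and loses one unit of load. Provided an open topic exists, each move adds one unit of load to one open topic and changes no other load. Given the past loads, this topic is chosen among the open ones with probability proportional to $w_i$.

A *dual solution* is a pair $(u,v)$ such that $v\ge0$, $v_i=0$ at open topics, and $u_m-v_i\le E_{mi}$, with equality on the pairs of an optimal assignment. By linear programming duality, dual solutions exist and do not depend on which optimum is used. They are closed under coordinatewise minima, so there is a *least* one (Shapley and Shubik, 1971). We call its coordinates *potentials*, and a pair with $u_m-v_i=E_{mi}$ *tight*. The *type* of a problem records the optimal assignment, the tight pairs, the zero potentials and the order of the positive potentials.

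**Lemma 2** (gaps). Let the costs be i.i.d. $\mathrm{Exp}(1)$. Almost surely all $u_m$ are positive, some $v_i$ is zero, and the positive potentials $y_1<y_2<\cdots$ are distinct. Put $y_0=0$ and
$$a_l=\#\{i:v_i\le y_{l-1}\},\qquad b_l=\#\{m:u_m\ge y_l\}.$$
Given the type, the variables $\xi_l=a_lb_l(y_l-y_{l-1})$ are i.i.d. $\mathrm{Exp}(1)$.

**Noiseless documents.** These lemmas locate the threshold in the setting of the original theorem.

**Theorem 2.** Let $\tau=\infty$.

(a) For $M\ge K$ and $q=M-K+2$,
$$2^{-q}\le1-\pi_\infty(K,M)\le K(K-1)2^{-q}.$$

(b) As $K\to\infty$,
$$\pi_\infty(K,M)\to\begin{cases}1&\text{if }M\ge K+e\log K+17\log\log K,\\ 0&\text{if }M\le K+e\log K-17\log\log K.\end{cases}$$

(c) Fix $\varepsilon\in(0,1)$ and let $M=\lceil(1+\varepsilon)K\rceil$. There is $A=A(\varepsilon)$ such that Algorithm 1, run on only $\lceil K^A\rceil$ independent uniform sets $I$, satisfies Theorem 1(a) with $\pi_\tau$ replaced by a number that tends to 1 as $K\to\infty$.

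By part (a) and Theorem 1(b), no estimator is consistent for all $B$ at any fixed $M$. Nevertheless, the gain over GDM is large even for moderate $K$, as Table 1 shows.

**Table 1.** Noiseless documents needed for a limiting failure probability of at most 1%. The first row uses Bonferroni's inequality $1-\pi_0\ge x-x^2/2$ with $x=K(1-1/K)^M$. The second uses Theorem 2(a).

| | $K=20$ | $K=100$ | $K=1000$ |
|---|---|---|---|
| GDM needs more than | 145 | 900 | 11400 |
| Algorithm 1 needs at most | 34 | 118 | 1025 |

**Documents of finite length.** For small $\tau$, a document has on average about $1+K\tau$ topics whose weight exceeds the noise level $N^{-1/2}$. This count determines the threshold to first order.

**Theorem 3.** Let $\tau=\tau_K\in[0,\infty]$ be any sequence, and put
$$M^*=K\max\Big\{1,\frac{\log K}{1+K\tau}\Big\}.$$
Fix $\varepsilon\in(0,1)$ and let $K\to\infty$. Then $\pi_\tau(K,M)\to1$ if $M\ge(1+\varepsilon)M^*$, and $\pi_\tau(K,M)\to0$ if $M\le(1-\varepsilon)M^*$.

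## 5 Discussion

In the limit $\alpha\to0$, GDM cannot be improved when documents are long but subexponential in $1/\alpha$. With exact word frequencies it loses a factor of $\log K$, because it searches for vertices when facets are easier to find.

Our results concern limits of information. We let $\alpha\to0$ before $K\to\infty$, and give no bound on how small $\alpha$ must be for a given $K$. At the threshold of Theorem 2(b), Algorithm 1 examines $K^{O(\log K)}$ sets. We reduce this to a polynomial number only with $(1+\varepsilon)K$ documents and $\tau=\infty$. Whether polynomial time suffices at $K+(e+o(1))\log K$ remains open, as does the exact $\log\log K$ term.

## A Supplementary material

### A.1 Proof of Proposition 1

Each document converges in probability to its dominant topic. Hence the optimal $K$-means cost, and with it every cluster radius, tends to zero. By the triangle inequality, the extension step moves a centroid by at most its cluster radius. Truncation is eventually inactive because $B$ is positive. The output therefore converges in Hausdorff distance to the set of dominant topics. These are $M$ independent uniform draws from the $K$ topics. ∎

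### A.2 Proof of Theorem 1(a)

For $|I|=|J|$, let $\omega(I,J)$ be the least $C$-cost of a perfect matching from documents $I$ to topics $J$, with $\omega(\emptyset,\emptyset)=0$. Condition on $E$. Almost surely each such minimum is attained once, so expanding the determinant gives
$$|\det\Theta_{I,J}|=(1+o(1))e^{-\omega(I,J)/\alpha}.\tag{2}$$

Let $|I|=K-1$. The kernel of $\Theta_I$ is spanned by its vector of signed maximal minors. Almost surely a unique index $j(I)$ minimizes $\omega(I,[K]\setminus\{j\})$. By (2), the kernel converges to the $j(I)$-th coordinate axis. So the row space of $\Theta_IB$ converges to $H_{j(I)}$.

For finite $N$ we have $\|\overline W-\Theta B\|=O_P(N^{-1/2})=o_P(\kappa)$. If $I$ is stored, a unit vector in the row space of $\overline W_I$ has coefficients of norm at most $1/\kappa$. It is therefore within $o_P(1)$ of the row space of $\Theta_IB$. The two spaces have equal dimension, so every stored projector is within $o_P(1)$ of the projector onto $H_{j(I)}$. For $N=\infty$ this is immediate.

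Suppose $\tau>0$ and facet $j$ is visible. Let $I$ be the documents that an optimum assigns to $U=[K]\setminus\{j\}$. Any solution that misses a topic of $U$ costs strictly more. Hence $j(I)=j$, and
$$\omega(I,U)<\omega(I\setminus\{m\},U\setminus\{k\})+\tau\qquad(m\in I,\ k\in U).$$
By Cramer's rule and (2), $\|\Theta_{I,U}^{-1}\|=O(e^{\tau'/\alpha})$ for some $\tau'<\tau$. Since $-\alpha\log\kappa\to\tau$ and $B$ has rank $K$, the set $I$ is stored with probability tending to one.

For $\tau=0$, suppose instead that every topic dominates a document. Let $I$ contain one such document for each topic in $U$. Then $j(I)=j$ and $\sigma_{\min}(\Theta_I)\to1$, while $\kappa\to0$, so the same conclusion holds.

Thus, for a set of matrices $E$ of probability $\pi_\tau$, the stored projectors accumulate at all $K$ facet projectors and nowhere else. Step 3 then picks one near each. After relabeling, the quadratic form in step 4 converges to one with kernel $\bigcap_{l\ne k}H_l=\operatorname{span}(\beta_k)$. This limit is positive definite on vectors with zero sum, so $\hat\beta_k\to\beta_k$ in probability. Integrating over $E$ completes the proof. ∎

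### A.3 Proof of Theorem 1(b)

First let $\tau>0$. By approximation in total variation, assume the prior density is continuous with compact support in $\mathcal B$.

**Localization.** Suppose an optimum of the $j$-problem leaves $k\ne j$ unused. Let $U$ be the used topics other than $j$, let $I$ be their documents, and let $D$ be the documents assigned to $j$. The remaining documents are discarded. Almost surely the best matching from $I$ to $U$ is unique, and every solution using $k$ costs strictly more. Therefore
$$\begin{aligned}
\omega(I,(U\setminus\{i\})\cup\{k\})&>\omega(I,U)&&(i\in U),\\
\omega(I\cup\{m\},U\cup\{k\})&>\omega(I,U)+C_{mj}&&(m\in D),\\
\omega(I\cup\{m\},U\cup\{k\})&>\omega(I,U)+\tau&&(m\notin I\cup D).
\end{aligned}\tag{3}$$
Uniqueness and (3) are open conditions on $E$. Fix $\eta>0$. Up to probability $\eta$, the event that some facet is invisible is covered by finitely many compact boxes in the open positive orthant, with disjoint interiors, on each of which these conditions hold for a fixed $(j,k,U,I,D)$. Fix one such box $\Omega$.

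Define
$$g=G_{I,U}^{-1}G_{I,k},\qquad R_m=G_{mk}-\sum_{i\in U}g_iG_{mi}.$$
Then $R_m=0$ on $I$. Cramer's rule and the Schur complement formula give, for $i\in U$ and $m\notin I$,
$$g_i=\pm\frac{\det G_{I,(U\setminus\{i\})\cup\{k\}}}{\det G_{I,U}},\qquad R_m=\pm\frac{\det G_{I\cup\{m\},U\cup\{k\}}}{\det G_{I,U}}.$$
Expand these determinants and divide by the leading term of the denominator. Differentiation in $E$ contributes only a factor $O(1/\alpha)$. By (3), the following hold uniformly on $\Omega$:

- The quantities $g_i$, and $R_m/G_{mj}$ for $m\in D$, tend to zero together with their gradients in $E$.
- For discarded $m$, we have $|R_m|/\sum_iG_{mi}=O(e^{-(\tau+c)/\alpha})=o(N^{-1/2})$ for some $c>0$.

**Sliding a vertex.** For small $t>0$ set
$$\begin{aligned}
G'_{mk}&=(1-t)G_{mk},&\beta'_k&=\frac{\beta_k-t\beta_j}{1-t},\\
G'_{mi}&=(1+tg_i)G_{mi},&\beta'_i&=\frac{\beta_i+tg_i\beta_j}{1+tg_i}\quad(i\in U),\\
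G'_{mj}&=G_{mj}+tR_m\mathbf 1_{m\in D},
\end{aligned}$$
and leave everything else unchanged. Direct substitution gives
$$(G'B')_m=(GB)_m-tR_m\mathbf 1_{m\notin D}\,\beta_j,\qquad \sum_iG'_{mi}=\sum_iG_{mi}-tR_m\mathbf 1_{m\notin D}.$$
Hence $p'_m=p_m$ on $I\cup D$, and $\|p'_m-p_m\|=o(N^{-1/2})$ for discarded $m$. There are no discards when $\tau=\infty$. Otherwise, the Kullback–Leibler divergence between the two multinomials is at most $N\sum_v(p'_{mv}-p_{mv})^2/p_{mv}=o(1)$, since $p_{mv}$ is bounded below. So the laws of the data given $(G,B)$ and given $(G',B')$ are uniformly $o(1)$ apart in total variation.

**Near invariance.** Put $E'=-\alpha\log G'$. The map $E\mapsto E'$ converges to the identity in $C^1(\Omega)$. As $\Omega$ is convex, the map is eventually injective, with Jacobian tending to one. It therefore changes the exponential law restricted to $\Omega$ by $o(1)$ in total variation.

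Given $E$, the map $B\mapsto B'$ is linear and preserves unit row sums. It converges, uniformly in $E$, to the map $S_t$ that only replaces $\beta_k$ by $\beta'_k$. For small $t$, the matrix $S_tB$ stays in $\mathcal B$ and its law is within $\eta$ of the prior in total variation.

Let $s(E,B)$ be the conditional probability that $d(\hat B,B)\le\epsilon$. Changing variables first in $B$ and then in $E$, we get
$$\mathbb E[\mathbf 1_\Omega(E)s(E',B')]\ge\mathbb E[\mathbf 1_\Omega(E)s(E,B)]-\eta\,\mathbb P(\Omega)-o(1).\tag{4}$$

**Conclusion.** Choose $L\ge1/\eta$ distinct small values $t_1,\dots,t_L$. By compactness, for small $\epsilon$ the matrices $S_{t_l}B$ are more than $3\epsilon$ apart in $d$, for every $B$ in the support of the prior. The corresponding data laws agree up to $o(1)$, so $\sum_ls(E'_l,B'_l)\le1+o(1)$ uniformly. Summing (4) over $l$ gives
$$\mathbb E[\mathbf 1_\Omega s(E,B)]\le2\eta\,\mathbb P(\Omega)+o(1).$$
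Summing over the boxes bounds the success probability by $\pi_\tau+3\eta+o(1)$ for all small $\epsilon$. Since $\eta$ is arbitrary, the case $\tau>0$ follows.

If $\tau=0$, the estimator can be run on truncations of documents of length $\lceil e^{2\tau'/\alpha}\rceil$, for any $\tau'>0$. Its limiting success probability is thus at most $\pi_{\tau'}$. This is at most the probability that every column of $C$ has an entry at most $\tau'$, which tends to $\pi_0$ as $\tau'\downarrow0$. ∎

### A.4 Proofs of technical lemmas

**Proof of Lemma 1.** Before lowering a capacity to $L-1$, set it to $L$. This closes the topic without changing the optimum.

Decompose the difference between the old and new optima into alternating paths and cycles. One path starts at the new document or the lowered topic. Any other path or cycle could be applied to the old optimum and reversed in the new one, with opposite changes in cost. This contradicts uniqueness. The same argument applies to any portion of the distinguished path beyond an open topic.

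So the change is a single path through closed topics, whose last document moves to its cheapest open topic. Documents already at open topics do not move. Apart from its final topic, the path is determined by the old assignment, the closed columns, and the row minima over the set $O$ of open topics.

Reveal only these data and their history. Call the position of a row's minimum in $O$ its *label*. We claim that, given what is revealed:

- the rows restricted to $O$ are independent;
- a document assigned to $O$ has its assigned topic as label;
- every other label has law proportional to $w$ on $O$;
- given the labels, the other entries exceed the row minimum by independent exponentials with their original rates.

This holds initially. A move reveals one previously unknown label, in a row determined by the revealed data, and so preserves the claim. When a topic $i$ closes, reveal its column and the new row minima. Rows with label other than $i$ keep their labels. Rows with label $i$, including all documents assigned to $i$, get fresh labels and excesses by memorylessness. The claim follows by induction. The label revealed at each move is the topic that gains load. ∎

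**Proof of Lemma 2.** Consider the graph of tight pairs. Each component contains a topic with $v_i=0$, since otherwise all its potentials could be lowered. A cycle, or two such topics in one component, would give a nontrivial signed sum of costs equal to zero. Almost surely, then, the graph is a forest with one zero topic in each tree. The other potentials are alternating sums along distinct nonempty paths, so they are almost surely positive and distinct.

Fix a type. The positive potentials are in linear bijection with the tight costs. The type occurs exactly when these potentials are positive and in the prescribed order, and all other costs exceed $u_m-v_i$. Indeed, these conditions certify that the assignment is optimal. They also keep the dual least, because whether a point minimizes $\sum_iv_i$ over the dual solutions depends only on its active constraints.

Integrating out the other costs leaves a density proportional to
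$$\exp\Big(-\sum_{m,i}(u_m-v_i)_+\Big)=\exp\Big(-\sum_la_lb_l(y_l-y_{l-1})\Big)$$
on the orthant of positive gaps. ∎

**Adding a column.** We also use the following fact, which holds for arbitrary costs. Add a column $k$ to a problem with least dual $(u,v)$. Then
$$\text{some optimum leaves $k$ unused}\iff E_{mk}\ge u_m\ \text{ for all }m,\tag{5}$$
and in that case the new least dual is $(u,v)$ extended by $v_k=0$. If the inequalities hold, this extension certifies the old optimum. Conversely, if $k$ is unused, any new dual $(u',v')$ restricts to an old one, so $u_m\le u'_m\le E_{mk}$.

### A.5 Proof of Theorem 2

Let $L_j$ be the load of $j$ in the $j$-problem, and let $q=M-K+2$. Facet $j$ is invisible exactly when $L_j\ge q$. By Lemma 1, the loads can be generated by uniform draws from $[K]$. Repeated draws of topics other than $j$ are ignored, and we stop after $M$ accepted draws.

**Part (a).** If $k\ne j$ is unused, the first $q$ draws from $\{j,k\}$ all equal $j$. This event has probability $2^{-q}$, and a union bound gives the upper estimate. Conversely, on this event either $k$ is unused or $L_j\ge q$. In both cases facet $j$ is invisible.

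**Part (b), sufficiency.** By monotonicity, take $M=\lceil K+e\log K+17\log\log K\rceil\le2K$. Put
$$c=e-2,\qquad y=(\log K+7\log\log K)/M.$$
A column of $E$ has at most six entries below $y$ with probability $O((My)^6e^{-My})=o(1/K)$. The argument of part (a) gives $\mathbb P(L_j>\sqrt K/2)\le K2^{-\sqrt K/2}$.

Fix $j\ne k$. Let $F$ be the event that the $j$-problem leaves $k$ unused and $L_j\le\sqrt K/2$. It suffices to prove that
$$P_{jk}:=\mathbb P(F,\text{ and column $k$ has at least seven entries below }y)=o(K^{-2}).$$

Let $(u,v)$ be the least dual of the $j$-problem. Write $T=\sum_mu_m$, let $u_{(r)}$ be the $r$-th smallest $u_m$, and let $\nu=\#\{m:u_m\le y\}$. By (5), given $F$ and the other columns, the differences $E_{mk}-u_m$ are i.i.d. $\mathrm{Exp}(1)$. Hence
$$P_{jk}\le\mathbb E[\mathbf 1_F(\nu y)^7]\le(\sqrt Ky)^7+\sum_r(2ry)^7\,\mathbb P(F,\ u_{(r)}\le y),\tag{6}$$
where $r$ runs over the numbers $2^h\lceil\sqrt K\rceil\le M$ with $h\ge0$.

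Add an independent column of capacity one whose costs have rate $c$. By (5), it is unused with conditional probability $e^{-cT}$. If both it and $k$ are unused, then in the weighted urn the first $q$ draws among $j$, $k$ and the new column all equal $j$. Thus
$$\mathbb E[\mathbf 1_Fe^{-cT}]\le(2+c)^{-q}=e^{-q}.\tag{7}$$

In the notation of Lemma 2, $T=\sum_l\xi_l/a_l$. Put $T_r=\sum_m\min(u_m,u_{(r)})$. Then $T-T_r$ is the part of this sum over $\mathcal L=\{l:y_{l-1}\ge u_{(r)}\}$.

For $l\in\mathcal L$, there are $n_l=M-b_l\ge r$ documents with $u_m\le y_{l-1}$. On $F$, at least $n_l-L_j\ge n_l/2$ of them occupy distinct topics, each with $v_i\le y_{l-1}$. So $a_l\ge(a_l+n_l)/3$. The numbers $a_l+n_l$ are distinct integers in $(r,3K]$, which gives $\sum_{l\in\mathcal L}1/a_l\le3\log(3K/r)$.

The event $F$ is determined by the type. Given the type, $T_r$ and $T-T_r$ are independent. By (7) and $c<1$,
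$$\mathbb E[\mathbf 1_Fe^{-cT_r}]=\mathbb E\Big[\mathbf 1_Fe^{-cT}\prod_{l\in\mathcal L}(1+c/a_l)\Big]\le(3K/r)^3e^{-q}.$$
Since $u_{(r)}\le y$ implies $T_r\le My$, we obtain $\mathbb P(F,u_{(r)}\le y)\le(3K/r)^3e^{cMy-q}$. Summing the geometric series in (6) gives
$$K^2P_{jk}=O\big(K^{-3/2}\log^7K+K^e(\log K)^{7(e-1)}e^{-q}\big).$$
This tends to zero because $7(e-1)<17$.

**Part (b), necessity.** Put
$$z=\lceil\log^6K\rceil,\qquad n=K-z,\qquad t_\pm=\log(K/z)\pm\log^{-2}K.$$
Since $6e<17$, monotonicity lets us take $q=\lfloor et_-\rfloor$. Let $L'_j$ be the load of $j$ in the $j$-problem for the first $n$ documents. Lemma 1 gives $L'_j\le L_j$. We apply the second moment method to the events $\{L'_j\ge q\}$. Call a probability *negligible* if it is at most $e^{-c'\log^2K}$ for a constant $c'>0$.

Give unlimited capacity to a set $J$ of one or two topics, and capacity one to the rest. Generate the draws by independent Poisson processes $Z_i(t)$ of rate one. The urn stops when
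$$\sum_{i\in J}Z_i(t)+\#\{i\notin J:Z_i(t)>0\}=n.$$
The number of undrawn topics outside $J$ at time $t_\pm$ is binomial with mean $z\mp(1+o(1))\log^4K$. By Chernoff's bound, outside a negligible event it is within $\frac12\log^4K$ of its mean, and $Z_i(t_+)\le\log^2K$ for $i\in J$. The urn then stops between $t_-$ and $t_+$. So, outside a negligible event,
$$Z_i(t_-)\le\text{load of }i\le Z_i(t_+)\le\log^2K\qquad(i\in J).\tag{8}$$

Let $f(a)=\mathbb P(\mathrm{Poisson}(t_+)\ge a)$. Stirling's bound and $q\le et_-$ give
$$Kf(q)\ge Ke^{-t_-}t_-^q/q!\ge z/(e\sqrt q)\to\infty.$$
In particular, negligible terms are $o(f(q)^2)$. Rescaling the gamma integral gives $\mathbb P(\mathrm{Poisson}(t_-)\ge q)\ge(t_-/t_+)^qf(q)$, and $(t_-/t_+)^q\to1$. By (8),
$$\mathbb P(L'_j\ge q)=(1+o(1))f(q).$$

Now take $J=\{j,j'\}$, with loads $\Lambda_j,\Lambda_{j'}$. We reach the $j$-problem by lowering the capacity of $j'$ to one, which displaces at most $\Lambda_{j'}$ units. At least $z$ topics are empty throughout. By Lemma 1, each unit goes to $j$ with conditional probability at most $1/z$. The same holds with $j$ and $j'$ exchanged.

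Put $Y=\max(L'_j-\Lambda_j,L'_{j'}-\Lambda_{j'})\ge0$ and $\rho=\log^{-4}K$. When both loads are at most $\log^2K$, a union bound gives
$$\mathbb P(Y\ge x\mid\Lambda_j,\Lambda_{j'})\le2\rho^x\qquad(x\ge1).$$
Also $f(a-1)\le(1+a/t_+)f(a)\le4f(a)$ for $1\le a\le q$, so $f(q-x)\le4^xf(q)$. Using (8) and the independence of $Z_j$ and $Z_{j'}$,
$$\mathbb P(L'_j\ge q,\ L'_{j'}\ge q)\le f(q)^2+\sum_{x\ge1}2\rho^xf(q-x)^2+o(f(q)^2)=(1+o(1))f(q)^2.$$
By Chebyshev's inequality, with probability tending to one some $j$ has $L'_j\ge q$. That facet is invisible.

**Part (c).** Put $n=K-1$. Consider the square problem that matches a fixed set $I$ of $n$ documents to the topics other than $j$. In Lemma 2 we have $a_l+b_l\ge n$, because each document with $u_m\le y_{l-1}$ has its own topic with $v_i\le y_{l-1}$. The difference $a_l-b_l$ increases by one with each step in $l$. Hence at most $4r$ indices have $\min(a_l,b_l)\le r$. Since
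$$\max_mu_m=\sum_l\frac{\xi_l}{a_lb_l}\le\frac2n\sum_l\frac{\xi_l}{\min(a_l,b_l)},$$
we get
$$\mathbb Ee^{n\max_mu_m/4}\le\prod_{r=1}^n\Big(1-\frac1{2r}\Big)^{-4}\le(en)^4.$$
So $\max_mu_m\le x:=24\log K/n$, except with probability $O(K^{-2})$.

Let $D_j=\{m:E_{mj}\le x\}$, which is independent of these square problems. If $I$ avoids $D_j$ and $\max_mu_m\le x$, then (5) gives $j(I)=j$.

By Chernoff's bound, with probability $1-o(1)$ we have $|D_j|\le100\log K$ for all $j$. The fraction of sets $I$ avoiding $D_j$ is then at least $(\varepsilon/3)^{100\log K}$. By Markov's inequality and a union bound over $j$, with probability $1-o(1)$ at least half of these sets have $j(I)=j$, for every $j$.

With $A=1+100\log(3/\varepsilon)$, the random sets therefore include one for each facet with probability $1-o(1)$. As $\tau=\infty$, (2) shows that each is stored with probability tending to one as $\alpha\to0$. Section A.2 now applies. ∎

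### A.6 Proof of Theorem 3

Write $\lambda=K\tau$. The case $\tau=0$ is the classical coupon collector's theorem, so assume $\tau>0$.

**Necessity.** Let $j$ dominate the first document. Then $j$ is used in the $j$-problem, so facet $j$ can be visible only if $M\ge K$. We may thus assume $K\le M\le(1-\varepsilon)K\log K/(1+\lambda)$.

A topic $k$ with $C_{mk}>\tau$ for all $m$ is never used. This event has probability $((1-1/K)e^{-\tau})^M\ge K^{-1+\varepsilon-o(1)}$. For two topics the probability is $((1-2/K)e^{-2\tau})^M$, which is at most the square of the former. By Chebyshev's inequality, such a topic exists with probability tending to one.

**Sufficiency.** By monotonicity, assume $1+\lambda\le\log K$ and $M=\lceil(1+\varepsilon)K\log K/(1+\lambda)\rceil$. We choose a small $\delta=\delta(\varepsilon)$, and then a small $\eta=\eta(\delta,\varepsilon)<\varepsilon/2$.

Let $r_m^k=\min_{i\ne k}E_{mi}$. Call document $m$ a *hit* for $k$ if $E_{mk}<r_m^k+(1-\delta)\tau$. Hits occur independently over $m$, with probability $1-(1-1/K)e^{-(1-\delta)\tau}$. For small $\delta$ and large $K$, their expected number is at least $(1+\varepsilon/2)\log K$.

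With probability $1-o(1)$, all of the following hold.

1. Every topic has at least $\delta\log K$ hits. By Chernoff's bound, a topic fails with probability at most $K^{-1-\varepsilon/2+\delta\log(2e/\delta)}$, which is $o(1/K)$ for small $\delta$.
2. Every column of $C$ has at most $\sqrt K$ entries that are at most $\tau$. These counts are binomial with mean at most $2\log K$.
3. For every $k$, $\sum_m(r_m^k)^2\le10M/K^2$. Bound $r_m^k$ by the second smallest entry of its row, whose second moment is $(6+o(1))/K^2$, and apply Chebyshev's inequality.
4. If $M\le K/\eta$, every submatrix of $E$ with at least $\eta K$ rows and $\eta K$ columns has an entry at most $h/K$, where $h=2/\eta^3$. The failure probability is at most $2^{M+K}e^{-\eta^2hK}$.

Fix $j\ne k$. Consider the $j$-problem with costs $E$ and column $k$ deleted, treating discards as a further topic of unlimited capacity with costs $r_m^k+\tau$. Let $(u,v)$ be its least dual, and put
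$$X=\{m:u_m<r_m^k+(1-\delta)\tau\}.$$
This set is independent of column $k$ and contains no discarded document.

Suppose properties 1–4 hold and the original $j$-problem leaves $k$ unused. Then $k$ dominates no document, so $r_m^k=r_m$ for all $m$. By (5), every hit for $k$ lies in $X$. We claim that $|X|\le2\eta M$ for large $K$.

By property 2, topic $j$ receives at most $\sqrt K$ documents. So $|X|\le K+\sqrt K$, which proves the claim when $M>K/\eta$.

Otherwise $1+\lambda\ge\eta\log K$. At least $\varepsilon K-\sqrt K\ge\eta K$ documents are discarded, and each has $u_m\ge\tau$. By property 4 and dual feasibility, fewer than $\eta K$ topics have $v_i<\tau-h/K$. A document of $X$ that is assigned neither to one of these topics nor to $j$ satisfies
$$\tau-h/K\le u_m<r_m^k+(1-\delta)\tau,$$
and hence $Kr_m^k>\delta\lambda-h\to\infty$. By property 3 there are $o(M)$ such documents. So $|X|\le\eta K+\sqrt K+o(M)$, proving the claim.

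The claim, property 3 and the Cauchy–Schwarz inequality give
$$\sum_{m\in X}(r_m^k+\tau)\le(\sqrt{20\eta}+2\eta\lambda)M/K\le10\sqrt\eta\log K.\tag{9}$$
Thus, under properties 1–4, if $k$ is unused then the sum in (9) is at most $10\sqrt\eta\log K$ and $X$ contains at least $\delta\log K$ hits.

That sum depends only on the columns other than $k$. Given these columns, hits are independent, and the sum bounds their expected number in $X$. The probability that both events occur is therefore at most $(10e\sqrt\eta/\delta)^{\delta\log K}$, which is at most $K^{-3}$ for small $\eta$. A union bound over $(j,k)$ completes the proof. ∎

## References

Bhattacharyya, C. and Kannan, R. Near-optimal sample complexity bounds for learning latent $k$-polytopes and applications to ad-mixtures. *ICML*, 2020.

Buck, M. W., Chan, C. S., and Robbins, D. P. On the expected value of the minimum assignment. *Random Structures & Algorithms*, 21:33–58, 2002.

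Fink, A. and Rincón, F. Stiefel tropical linear spaces. *Journal of Combinatorial Theory, Series A*, 135:291–331, 2015.

Luh, K. and Vu, V. Dictionary learning with few samples and matrix concentration. arXiv:1503.08854, 2015.

Mordant, G. A central limit theorem for the random assignment problem. arXiv:2608.05123, 2026.

Nguyen, X. Posterior contraction of the population polytope in finite admixture models. *Bernoulli*, 21:618–646, 2015.

Shapley, L. S. and Shubik, M. The assignment game I: The core. *International Journal of Game Theory*, 1:111–130, 1971.

Spielman, D. A., Wang, H., and Wright, J. Exact recovery of sparsely-used dictionaries. *COLT*, 2012. arXiv:1206.5882.

Wästlund, J. A proof of a conjecture of Buck, Chan, and Robbins on the expected value of the minimum assignment. *Random Structures & Algorithms*, 26:237–251, 2005.

Wästlund, J. The mean field traveling salesman and related problems. *Acta Mathematica*, 204:91–150, 2010.

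Yurochkin, M., Guha, A., Sun, Y., and Nguyen, X. Dirichlet Simplex Nest and geometric inference. *ICML*, 2019. arXiv:1905.11009.

Yurochkin, M. and Nguyen, X. Geometric Dirichlet Means algorithm for topic inference. *NIPS*, 2016. arXiv:1610.09034.
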